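# Birth of an Induction Head in One Gradient Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers recall information from their context through induction heads, which are circuits spanning two attention layers. Existing theory builds this circuit in stages, because each of its three weight matrices appears to need the one above it to be trained first. We show that a random initialization can replace the stages. In the synthetic setup of Bietti et al., who use three sequential gradient steps, a single simultaneous step from the standard Gaussian initialization forms the whole circuit with probability about 0.17. Once one direction is projected out of the initialization, we determine the number of steps exactly: it is one with probability 1/4, and two otherwise. With this initialization and logarithmically many heads, one step with fixed step sizes succeeds with high probability. The results hold for exact softmax attention, finite dimension and finite batches, and the batch size is optimal for one step up to logarithmic factors.

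## 1 Introduction

Much of what language models do in context relies on circuits whose parts lie in different layers. Such circuits raise a basic question about training: if each part is useful only in the presence of the others, how does gradient descent find the first one?

The best studied example is the *induction head* [9, 16], which continues a context $[\dots,a,b,\dots,a]$ with $b$. Bietti et al. [5] describe it by three associative memories: an output matrix $W_O^2$ and two key-query matrices $W_K^2$ and $W_K^1$. Their main theorem, stated informally, is that three population gradient steps learn these matrices in that order. Their derivation starts from zero weights, takes the dimension arbitrarily large, and linearizes the second softmax. They expect a random initialization to behave like zero.

We show that the two initializations behave differently. A random matrix has a tiny overlap with the memory that it should eventually store. Averaging over the data isolates this overlap, so that the gradients of the lower layers already contain the right memories, multiplied by random scalars. When the scalars are favorable, one step builds the entire circuit.

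Our contributions are the following:

- We give a necessary and sufficient condition on the initialization for **one gradient step** to form the induction head. Its probability is about $0.17$ for standard Gaussian weights, and $1/4$ after a rank-one centering.
- With centering, we show that **two steps suffice** in the remaining cases. Zero initialization needs three.
- With centering and $O(\log(1/\delta))$ heads per layer, we show that **one step with fixed step sizes** succeeds with probability $1-\delta$.
- We treat exact softmax, finite dimension, finite batches and dependent background tokens. For vocabulary size $N$ and length $T$, a batch of $N^2T^2$ sequences is necessary and sufficient for one step with a single head, up to logarithmic factors.

**Related work.** The closest work is [5], whose model and memory viewpoint we adopt. Wang and Sato [20] carry its three steps over to relative positional encodings. Edelman et al. [8] analyze two steps of a linear model with two trainable components, on two-state Markov chains and from a constant initialization. Their previous-token component appears only at the second step. Staged training is also used in [15], where the second layer starts at a positive multiple of the identity, and in [6]. Leading gradient terms are computed in [11].

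Finite-sample results for a few steps are known for one-layer models. Kawata et al. [12] use two steps and supply the previous token in the input. Vural et al. [19] use three steps with non-orthogonal embeddings, and suggest centering as a remedy for a different bias.

Joint dynamics of three scalar parameters are studied in [17, 13]. Musat et al. [14] observe experimentally that the initial coordinates along circuit directions decide which induction circuit wins, and relate this to lottery tickets [10]. The use of a large first step is familiar from feature learning [1, 7], and the role of a small initial overlap from high-dimensional inference [2]. We know of no earlier proof that one step from random weights learns both layers of an induction head.

## 2 Background

This section recalls the architecture and defines the mechanism to be learned.

**Transformer architecture.** We use the simplified model at which the derivation of [5, Appendix B.3] arrives. The first layer attends by position and copies tokens, and its output provides the keys of the second layer.

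The embeddings $w_E(i),w_U(i),p_t\in\mathbb R^d$ and the matrices $W_V^1,W_O^1,W_V^2\in\mathbb R^{d\times d}$ are frozen, with independent $\mathcal N(0,1/d)$ entries. Let $\Phi=W_O^1W_V^1$, and let $W_U$ have rows $w_U(k)^\top$. On input $z_{1:T}\in[N]^T$, the model computes
$$
a_{ts}=\operatorname*{softmax}_{s\le t}\big(p_t^\top W_K^1p_s\big),\qquad x_t=\sum_{s\le t}a_{ts}\,\Phi w_E(z_s),
$$
$$
b_t=\operatorname*{softmax}_{t\le T}\big(w_E(z_T)^\top W_K^2x_t\big),\qquad \hat p=\operatorname{softmax}\Big(W_UW_O^2W_V^2\sum_tb_t\,w_E(z_t)\Big).
$$
We set $a_{ts}=0$ for $s>t$. The trained matrices are $(W_O^2,W_K^2,W_K^1)$.

**Induction head mechanism.** We call the model an *$\varepsilon$-induction head* if both of the following hold:

1. $a_{t,t-1}\ge1-\varepsilon$ for $2\le t\le T-1$.
2. On every sequence whose last token has exactly one earlier occurrence, at a position $2\le r\le T-2$, we have $b_{r+1}\ge1-\varepsilon$ and $\hat p(z_{r+1})\ge1-\varepsilon$.

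The case $r=1$ is excluded because position 1 must attend to itself. Even the ideal circuit therefore gives positions 1 and 2 the same key.

## 3 Synthetic Setup

This section describes the data, the training procedure and the range of parameters.

**Data model.** A sequence and its label $y$ are generated as follows.

- Draw the trigger $q$ and the output $y$ independently and uniformly from $[N]$.
- If $y\ne q$, draw $r$ uniformly from $[T-2]$. If $y=q$, put $r=T-1$. Set $z_r=z_T=q$ and $z_{r+1}=y$.
- Fill the remaining *background* positions with tokens other than $q$, from any joint law such that $\mathbb P(z_s=j\mid q,y,r)\le\rho$ for all background $s$ and all $j$.

The *uniform background* is i.i.d. on $[N]\setminus\{q\}$ and has $\rho=1/(N-1)$. It is the setting of [5, Appendix B.3]: the uniform bigram model conditioned, for each pair $(q,y)$, on the second trigger falling at position $T$. Our assumption also allows the triggers to be inserted into non-uniform Markov text, or into text with long-range dependence.

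**Training.** A *step* draws a fresh batch of $n$ sequences and computes the gradient of the average of $-\log\hat p(y)$. It then updates $(W_O^2,W_K^2,W_K^1)$ simultaneously, with one nonnegative step size for each matrix. The layerwise steps of [5] are a special case. We compare three initializations:

- *Zero*: all three matrices vanish.
- *Standard*: all entries are independent $\mathcal N(0,1/d)$.
- *Centered*: as standard, but $W_K^2$ is replaced by $(I-\bar e\bar e^\top/\|\bar e\|^2)W_K^2$, where $\bar e=\sum_iw_E(i)$.

Centering is applied only at initialization. It removes the part of each attention score that is common to all queries, and it uses no data.

**Range of parameters.** Fix $\varepsilon,\delta\in(0,1/10]$. Let $H$ be the number of heads per layer, with $H=1$ except in Theorem 4, and put $\Lambda=(H/\delta)\log(N/\varepsilon)$. For a large absolute constant $C_0$, we assume
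$$
T\ge C_0\delta^{-3},\qquad \kappa:=\max\Big\{T\sqrt\rho,\ \frac{NT}{\sqrt d},\ \frac{NT}{\sqrt n}\Big\}\le\Lambda^{-C_0}.\tag{1}
$$
For the uniform background this means $N\gg T^2$, which the estimates of [5] also need, together with $d,n\gg N^2T^2$.

We write $\tilde O(x)$ for a quantity of absolute value at most $\Lambda^Cx$, where $C$ is an absolute constant independent of $C_0$. For matrices the bound is entrywise, and $\|\cdot\|_\infty$ is the largest absolute entry. Thus $\tilde O(\kappa)$ is below any fixed power of $1/\Lambda$ once $C_0$ is large. "With high probability" (w.h.p.) means outside an event of probability $\delta(NH)^{-10}$.

## 4 Associative Memories at Random Initialization

In this section we describe each matrix by the scores that it assigns to pairs of embeddings, and we compute how the first step changes them.

### 4.1 Weight matrices as tables of scores

The model depends on its trained matrices only through the readout, matching and position tables
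$$
R_{kj}=w_U(k)^\top W_O^2W_V^2w_E(j),\qquad M_{ij}=w_E(i)^\top W_K^2\Phi w_E(j),\qquad P_{ts}=p_t^\top W_K^1p_s .
$$
The memories of [5] correspond to $R\propto I$, $M\propto I$ and $P_{ts}\propto\mathbb 1\{s=t-1\}$.

**Lemma 1 (Gradients of the tables).** *For one example, let $V_t=R_{yz_t}-\sum_k\hat p_kR_{kz_t}$, $g_t=b_t(V_t-\sum_ub_uV_u)$ and $m_s=M_{qz_s}$. The negative gradients $G^R,G^M,G^P$ of the loss with respect to the tables have entries $(k,j)$, $(i,j)$ and $(t,s)$ equal to the batch averages of*
$$
(\mathbb 1\{y=k\}-\hat p_k)\sum_tb_t\mathbb 1\{z_t=j\},\qquad \mathbb 1\{q=i\}\sum_{t,s}g_ta_{ts}\mathbb 1\{z_s=j\},\qquad g_ta_{ts}\Big(m_s-\sum_{u}a_{tu}m_u\Big).
$$
*A step of size $\eta$ on $W$ changes its table $X^\top WY$ by $\eta D$, where $D=(X^\top X)\,G\,(Y^\top Y)$.*

This is the chain rule, together with $-\nabla_W=XGY^\top$. Versions for uniform attention appear in [5, Appendix B.2].

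The lemma shows why zero initialization needs three steps. If $R=0$ then $g_t=0$, so the first step leaves $W_K^2=W_K^1=0$. If $M=0$ then $G^P=0$, so the second step leaves $W_K^1=0$.

### 4.2 Overlaps and the first gradient

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $R^c=\Pi R$. From the initial tables we form four *overlaps*:
$$
\alpha=\sqrt{\tfrac dN}\operatorname{tr}R^c,\qquad\beta=\sqrt{\tfrac dN}\operatorname{tr}M,\qquad\chi=\tfrac dN\sum_{i,k}R^c_{kk}M_{ik},\qquad\zeta=\tfrac dN\sum_{i,k}R^c_{ki}M_{ik}.
$$
Under the standard initialization, $\alpha,\beta,\chi$ are close to independent standard Gaussians. Centering makes $\chi=0$ (Lemma 8).

For $s\le t$ and $t\ge2$, define
$$
J_{ts}[A,\chi,\zeta]=-\frac{\phi_s}T+\begin{cases}A\,\mathbb 1\{s=t-1\}+\chi\,\mathbb 1\{s=t\},&t<T,\\ \zeta\,\mathbb 1\{1<s<T\},&t=T,\end{cases}\tag{2}
$$
where
$$
\phi_1=A,\qquad\phi_s=A+\chi+2\zeta\ \ (2\le s\le T-2),\qquad\phi_{T-1}=\chi+2\zeta,\qquad\phi_T=(T-2)A .
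$$
For an attention pattern $a$ with column sums $w_s=\sum_ta_{ts}$, define
$$
\gamma(a)=\frac1{T-2}\sum_{r=1}^{T-2}\Big(a_{r+1,r}-\frac{w_r+w_T}T\Big)\ \ge\ \frac{\sum_{t=2}^{T-1}a_{t,t-1}-2}{T-2}.\tag{3}
$$
The inequality uses $\sum_sw_s=T$ and $w_T\le1$. Let $\gamma_0\ge1/T$ be the value at $a_{ts}=1/t$. Our reference step sizes are
$$
\eta_R=NT,\qquad\eta_M=NT\sqrt{Nd}/\gamma_0,\qquad\eta_P=NdT^2(T-2).
$$
We write $\doteq$ for equality up to a constant added to each row, which the softmax ignores.

**Lemma 2 (The first gradient).** *Assume (1). At the standard or centered initialization, w.h.p.,*
$$
\eta_RD^R=I+\tilde O(\kappa/T),\qquad\eta_MD^M=\alpha I+\tilde O(\kappa),\qquad\eta_PD^P_{ts}\doteq\frac Tt\Big(J_{ts}[\alpha\beta,\chi,\zeta]+\tilde O(\kappa)\Big).
$$

All three target memories are therefore present in the first gradient, with coefficients $1$, $\alpha$ and $\alpha\beta$. In rows $t<T$, the only serious competitor is attention to the current position, with coefficient $\chi$.

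**Why the trace survives.** As an illustration, note that each entry of the population gradient of $M$ is nearly a linear form in the Gaussian table $R$. Its typical size is set by the Euclidean norm of its coefficients. At the position after the trigger, the pair (label, token) is uniform on the $N$ diagonal pairs, which gives norm $N^{-1/2}$. At a background position the pair is more spread out, and the norm is of order at most $\sqrt{\rho/N}$. The diagonal of $R$ thus dominates, although its entries are no larger than the others.

## 5 Learning the Induction Head in Fewer Steps

We now state the main results. Put $\nu=\Lambda^{10}$, and for independent standard Gaussians $Z_1,Z_2,Z_3$ let
$$
p_*=\mathbb P(Z_1>0,\ Z_2>0,\ Z_1Z_2>Z_3)=\frac18+\frac{\mathbb E\arctan|Z_1|}{4\pi}\approx0.17 .
$$

**One head per layer.** Let $\mathsf{Steps}$ be the least number of steps that produces an $\varepsilon$-induction head, over all nonnegative step sizes. The step sizes may depend on the initialization and the batches.

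**Theorem 3 (Number of steps).** *Assume (1). For the standard or centered initialization, the following hold with probability at least $1-\delta$.*

*(a) If $\alpha>0$ and $\alpha\beta>\max(0,\chi)$, one step with step sizes $\nu(\eta_R,\eta_M,\eta_P)$ gives an $\varepsilon$-induction head. Any common step size $\eta\ge\nu\max(\eta_R,\eta_M,\eta_P)$ gives the same conclusion for all but at most one value of $r$.*

*(b) If the condition in (a) fails, no single step gives an $\varepsilon$-induction head.*

*(c) There are three fixed two-step schedules that give an $\varepsilon$-induction head when $\beta>0$, when $\alpha>0$, and when $\alpha\beta>\max(0,\chi)$, respectively.*

*(d) A fixed three-step schedule gives an $\varepsilon$-induction head whatever the signs. This part also holds from zero.*

*Consequently, up to an additive error $\delta$:*

| Initialization | $\mathbb P(\mathsf{Steps}=1)$ | $\mathbb P(\mathsf{Steps}\le2)$ | $\mathbb P(\mathsf{Steps}\le3)$ |
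|---|---|---|---|
| zero | $0$ | $0$ | $1$ |
| standard | $p_*$ | at least $3/4+p_*$ | $1$ |
| centered | $1/4$ | $1$ | $1$ |

Part (d) is a quantitative counterpart of the theorem of [5], included for comparison. The last row rests on the fact that at least one of $\alpha$, $\beta$ and $\alpha\beta$ is positive. The right schedule can be read from the initial weights before any data is seen. When both overlaps are negative, it learns the first attention layer *before* the second, reversing the top-down order.

**Several heads per layer.** Additional heads supply independent overlaps, which removes the need for a lucky draw. We give each layer $H$ heads of the form in Section 2. Each head has its own independently drawn frozen and trained matrices, and the embeddings are shared. The first-layer outputs are summed to form $x_t$, and the second-layer outputs are summed before $W_U$.

**Theorem 4 (One step with high probability).** *Assume (1) and $H\ge C_0\log(1/\delta)$. From the centered initialization, take one step with step sizes $\nu(\eta_R,\eta_M,\eta_P)$ in every head. With probability at least $1-\delta$, the following holds.*

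*Consider any sequence whose last token has exactly one earlier occurrence, at $r\in[\delta T,T-2]$, and in which no token occurs more than $r/10$ times. Then at least $0.49H$ first-layer heads have $a_{r+1,r}\ge1-\varepsilon$, at least $0.49H$ second-layer heads have $b_{r+1}\ge1-\varepsilon$, and*
$$
\hat p(z_{r+1})\ge1-\varepsilon .
$$

Under the uniform background these sequences have probability at least $1-2\delta$, since $r$ is uniform and accidental repetitions have probability $O(T^2/N)$. No head is selected or pruned. The proof shows that the heads with wrong signs are outvoted.

**The cost in samples.** The previous-token signal in Lemma 2 is a product of two small overlaps, and it takes a large batch to detect it. The batch size in (1) cannot be improved by more than a power of $\Lambda$.

**Theorem 5 (Batch size).** *Take $H=1$, the uniform background and either random initialization. In place of (1), assume*
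$$
\max\Big\{T\sqrt\rho,\ \frac{NT}{\sqrt d},\ \frac1{\sqrt T},\ \frac1{\sqrt n},\ \frac{\sqrt n}{NT}\Big\}\le\Lambda^{-C_0}.
$$
*Then, with probability at least $1-\delta$, no single step gives an $\varepsilon$-induction head.*

Appendix B proves Lemma 2, and Appendix C proves the three theorems.

## 6 Discussion

We have shown that the need for three stages in the formation of an induction head comes from starting at zero. Random weights pass the correct memories down to every layer in one backward pass. Their signs decide how many steps a single head needs, and redundancy across heads makes one step reliable.

Several questions remain. Our model restricts the inputs of each attention layer, as in [5], and we make no claim for an unrestricted residual stream. The guarantees with probability close to one in fewer than three steps use centering. For the standard initialization we do not know the exact value of $\mathbb P(\mathsf{Steps}\le2)$. Our lower bounds concern the mechanism defined in Section 2, and do not exclude other ways of predicting well. Finally, we have not optimized the dimension or the constants.

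## A Random Embeddings and Random Tables

This appendix collects the facts that we need about the initialization. We use Gaussian tail bounds and the Hoeffding and Bernstein inequalities [4, 18]. Union bounds over $\mathrm{poly}(N,H)$ indices are absorbed by $\tilde O$. Only a bounded number of w.h.p. statements occur, and together they fail with probability less than $\delta/10$.

Since $\rho\ge1/(N-1)$, assumption (1) gives
$$
N^{-1/2}\le\sqrt\rho\le\kappa/T,\qquad T\rho\le\kappa/T,\qquad d^{-1/2},\ n^{-1/2}\le\kappa/(NT).
$$

**Lemma 6 (Gram matrices).** *W.h.p., the Gram matrix of each family $(w_E(i))$, $(w_U(i))$, $(p_t)$, $(W_V^2w_E(i))$, $(\Phi w_E(i))$ is within $\tilde O(\kappa/T)$ of $I$ in operator norm. With several heads, the last family ranges over all first-layer heads. For any two of these Gram matrices and every $G$,*
$$
\Gamma G\Gamma'=G+\tilde O(\kappa/T)\|G\|_\infty.\tag{4}
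$$

*Proof.* Let $x,x'$ have norm at most 2, and let $W,W'$ be independent with $\mathcal N(0,1/d)$ entries. Bernstein's inequality gives $\langle Wx,Wx'\rangle=\langle x,x'\rangle+\tilde O(d^{-1/2})$ and $\langle Wx,W'x'\rangle=\tilde O(d^{-1/2})$. Starting from coordinate vectors and applying this at most three times, we get $\Gamma=I+\tilde O(d^{-1/2})$.

Each family has at most $NH$ members. The rows and columns of $\Gamma-I$ therefore have $\ell_1$ norm $\tilde O(N/\sqrt d)=\tilde O(\kappa/T)$, which gives both claims. ∎

From now on we condition on frozen weights that satisfy Lemma 6. Let $Q=I$ for the standard initialization and $Q=\Pi$ for the centered one.

**Lemma 7 (Forms in the initial tables).** *The initial tables are independent. The tables $R$ and $M$ are linear images of independent standard Gaussian matrices $\Xi^R$ and $\Xi^M$. For any array $C$ independent of the tables with which it is paired, w.h.p.:*

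*(a) $\sqrt d\langle C,R\rangle=\langle C,\Xi^R\rangle+\tilde O(\kappa)\|C\|_F$ and $\sqrt d\langle C,M\rangle=\langle QC,\Xi^M\rangle+\tilde O(\kappa)\|C\|_F$.*

*(b) The inner product of $C$ with $R$, $R^c$, $M$ or $P$ is $\tilde O(\|C\|_F/\sqrt d)$.*

*(c) $\langle C,R^c\otimes M\rangle=\tilde O(\|C\|_F/d)$. Its second moment given $C$ is at most $4\|C\|_F^2/d^2$.*

*Proof.* By polar decomposition of $X$ and $Y$, a table $X^\top WY$ equals $(X^\top X)^{1/2}\,\Xi\,(Y^\top Y)^{1/2}/\sqrt d$ with $\Xi$ standard Gaussian.

Centering replaces the Gram matrix $\Gamma$ of $(w_E(i))$ by $\Gamma-\Gamma\mathbf 1\mathbf 1^\top\Gamma/(\mathbf 1^\top\Gamma\mathbf 1)$. This matrix annihilates $\mathbf 1$ and is within $\tilde O(\kappa)$ of $\Pi$ in operator norm. Every square root above is thus within $\tilde O(\kappa)$ of $I$ or $\Pi$. The errors in (a) are then centered Gaussians with standard deviation $\tilde O(\kappa)\|C\|_F$.

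Each table, and also $R^c$, has covariance at most $2I/d$. This gives (b) and the second moment in (c). For the first claim in (c), apply (b) to the contraction of each of the $N^2$ slices of $C$ with $R^c$. The resulting matrix has Frobenius norm $\tilde O(\|C\|_F/\sqrt d)$ and is independent of $M$, so (b) applies again. ∎

In particular, all initial entries are $\tilde O(d^{-1/2})$. Row and column means of $\Xi^R$ and $\Xi^M$ are $\tilde O(N^{-1/2})$, so (a) also gives
$$
\sqrt d\,R^c=\Xi^R+\tilde O(\kappa),\qquad\sqrt d\,\Pi R\Pi=\Xi^R+\tilde O(\kappa),\qquad\sqrt d\,M=\Xi^M+\tilde O(\kappa).\tag{5}
$$

**Lemma 8 (Law of the overlaps).** *There are independent standard Gaussians $Z_1,Z_2,Z_3$ such that, w.h.p., $\alpha=Z_1+\tilde O(\kappa)$ and $\beta=Z_2+\tilde O(\kappa)$. In the standard case $\chi=Z_3+\tilde O(\kappa)$, and in the centered case $\chi=0$. With $\tau=(\delta/100)^2$, the following has probability at least $1-\delta/10$:*
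$$
|\alpha|,|\beta|\ge\sqrt\tau,\qquad|\alpha\beta-\chi|\ge\tau,\qquad|\alpha|,|\beta|,|\alpha\beta|,|\chi|,|\zeta|\le100/\sqrt\delta.\tag{6}
$$

*Proof.* Take $Z_1=\langle\Pi,\Xi^R\rangle/\|\Pi\|_F$ and $Z_2=\langle Q,\Xi^M\rangle/\|Q\|_F$, and use Lemma 7(a). Under centering $\mathbf 1^\top M=0$, so $\chi=0$.

In the standard case, $\chi=\sqrt d\langle C,M\rangle$ with $C_{ik}=\sqrt d\,R^c_{kk}/N$. By (5) and chi-square concentration, $\|C\|_F^2=1+\tilde O(\kappa)$. Moreover $\langle C,I\rangle/\sqrt N=\alpha/N$. Let $Z_3$ be the inner product of $\Xi^M$ with the normalized component of $C$ orthogonal to $I$. Given $\Xi^R$, the pair $(Z_2,Z_3)$ is standard Gaussian, and $\chi=Z_3+\tilde O(\kappa)$.

The lower bounds in (6) follow because the Gaussian density is at most $0.4$. The upper bounds follow from Chebyshev's inequality, since each variable has second moment at most 4. ∎

## B Gradient Computations

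We first reduce the batch gradients to population averages. We then evaluate these averages at initialization, and after the readout has been learned.

### B.1 From batches to population averages

Put $v_u=R^c_{yz_u}$, $\bar v=\frac1T\sum_uv_u$ and $\tilde a_{us}=a_{us}-w_s/T$. For a given token $j$, put $S_u=\sum_s\tilde a_{us}\mathbb 1\{z_s=j\}$. The averages of interest are
$$
L_{ij}=\mathbb E\Big[\sum_uv_uS_u\ \Big|\ q=i\Big],\qquad K_{us}=\mathbb E[v_um_s],
$$
where expectations are over one sequence. We will use
$$
\sum_s|\tilde a_{us}|\le2,\qquad\sum_u|\tilde a_{us}|\le2w_s,\qquad\mathbb E\Big[\sum_sw_s\mathbb 1\{z_s=j\}\ \Big|\ q=i\Big]=O(1).\tag{7}
$$
For $j\ne i$ the last expectation is at most $2T\rho$. For $j=i$ it equals $\mathbb E w_r+w_T\le T/(T-2)+3$.

**Lemma 9 (Linearization and sampling).** *Let the tables be independent of the batch, with $\|R\|_\infty,\|M\|_\infty\le\theta=\tilde O(\kappa)$. Let $w=\max_sw_s$. W.h.p.:*

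*(a) $NT\,G^R=\hat X+\tilde O(\theta)$, where $\hat X=I+\tilde O(\kappa/T)$ depends only on the batch.*

*(b) $NT\,G^M=L+\|R\|_\infty\,\tilde O\big(\theta+w\kappa/(T\sqrt N)\big)$.*

*(c) If also $\|P\|_\infty\le\theta$, then*
$$
Tt\,G^P_{ts}\doteq K_{ts}-\frac1T\sum_uK_{us}+\|R\|_\infty\|M\|_\infty\,\tilde O(\theta+n^{-1/2}),
$$
*where the row constant is at most $2\|K\|_\infty$ in absolute value.*

*Proof.* The logits and the second-layer scores are $\tilde O(\theta)$. Hence $N\hat p_k$ and $Tb_t$ are $1+\tilde O(\theta)$, and
$$
Tg_t=v_t-\bar v+\tilde O(\theta)\|R\|_\infty.\tag{8}
$$
Let $c_j$ count the occurrences of $j$ in the sequence. Given $(q,y,r)$, its background part has mean at most $T\rho$ and second moment at most $T^2\rho\le1$. Thus $\mathbb E[c_j^2\mid q,y,r]=O(1)$.

(a) Let $\hat X_{kj}$ be the batch average of $(N\mathbb 1\{y=k\}-1)c_j$. Its mean is $\mathbb E[c_j\mid y=k]-\mathbb Ec_j=\mathbb 1\{k=j\}+O(T\rho)$. The summands are at most $NT$ in size and have second moment $O(N)$. Bernstein's inequality bounds the deviation by
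$$
\tilde O\big(\sqrt{N/n}+NT/n\big)=\tilde O\big(\kappa/(T\sqrt N)\big).
$$
The difference $NT\,G^R_{kj}-\hat X_{kj}$ is $\tilde O(\theta)$ times the batch average of $(N\mathbb 1\{y=k\}+1)c_j$. That average is $O(1)$ by the same argument.

(b) Let $Y=N\mathbb 1\{q=i\}\sum_sw_s\mathbb 1\{z_s=j\}$. Then $Y\le NT$ and $\mathbb EY^2=O(Nw^2)$, and $\mathbb EY=O(1)$ by (7). Since $1\le w\le T$, the batch average of $Y$ deviates by $\tilde O(w\kappa/(T\sqrt N))$ and is $O(1)$.

By (8), the summand of $NT\,G^M_{ij}$ is
$$
N\mathbb 1\{q=i\}\sum_uv_uS_u+\tilde O(\theta)\|R\|_\infty Y .
$$
The first term has mean $L_{ij}$ and absolute value at most $4\|R\|_\infty Y$. Bernstein's inequality gives the claim.

(c) Now $ta_{ts}=1+\tilde O(\theta)$, so the summand of $Tt\,G^P_{ts}$ is
$$
(v_t-\bar v)\Big(m_s-\frac1t\sum_{u\le t}m_u\Big)+\tilde O(\theta)\|R\|_\infty\|M\|_\infty.\tag{9}
$$
Apply Hoeffding's inequality to the first term. ∎

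### B.2 Proof of Lemma 2

At initialization $\theta=\tilde O(d^{-1/2})$, $w=\tilde O(1)$ and $\gamma(a)=\gamma_0+\tilde O(\kappa/T)$. The claim for $D^R$ follows from Lemma 9(a) and (4).

**The matching table.** Put $\omega_0=(Nd)^{-1/2}$. We show that
$$
L=\omega_0\big(\gamma_0\alpha I+\tilde O(\kappa/T)\big).\tag{10}
$$
The event $y=q$ has probability $1/N$ given $q$. On this event, $\sum_sw_s\mathbb 1\{z_s=j\}$ has mean at most 3. Its contribution is therefore $\tilde O(1/(N\sqrt d))=\omega_0\tilde O(\kappa/T)$.

For the rest, condition on $q=i$ and on a value $r\le T-2$. Then $y$ is uniform on $[N]\setminus\{i\}$.

*Diagonal entries.* For $j=i$, the quantity $S_u=\tilde a_{ur}+\tilde a_{uT}$ is deterministic. There are three cases for the conditional mean of $v_u$.

- If $u=r+1$, it is $(\operatorname{tr}R^c-R^c_{ii})/(N-1)=\omega_0(\alpha+\tilde O(N^{-1/2}))$.
- If $u\in\{r,T\}$, it is $-R^c_{ii}/(N-1)=\omega_0\tilde O(N^{-1/2})$, because the columns of $R^c$ sum to zero.
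- If $u$ is background, the law of $(y,z_u)$ has atoms at most $\rho/(N-1)$, hence Euclidean norm at most $\sqrt{\rho/(N-1)}$. By Lemma 7(b), the mean is $\omega_0\tilde O(\sqrt\rho)$.

By (7), $\sum_u|S_u|$ is $O(1)$ on average over $r$. The average of $S_{r+1}$ is $\gamma(a)$. This proves (10) on the diagonal.

*Off-diagonal entries.* For $j\ne i$, we bound $\sum_{u,s}\tilde a_{us}\,\mathbb E[v_u\mathbb 1\{z_s=j\}\mid q=i,r]$ according to the position $s$.

- The terms with $s\in\{r,T\}$ vanish.
- For $s=r+1$, the expectation is $\tilde O(1/(N\sqrt d))$. The total weight is at most $2w_{r+1}$, which is $O(1)$ on average over $r$.
- For background $s$, the expectation is $\langle C,R^c\rangle$ with $C_{kj'}=\mathbb P(y=k,z_u=j',z_s=j\mid q=i,r)$. Each row of $C$ sums to at most $\rho/(N-1)$, so the expectation is $\omega_0\tilde O(\rho)$ by Lemma 7(b). The total weight is at most $2T$.

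The sum is $\omega_0\tilde O(N^{-1/2}+T\rho)$, which proves (10). The errors from Lemma 9(b) and (4) are also $\omega_0\tilde O(\kappa/T)$. Dividing by $\omega_0\gamma_0$ and using $\gamma_0\ge1/T$ gives the claim for $D^M$.

**The position table.** The average $K_{us}$ pairs $R^c\otimes M$ with the law of $(y,z_u,q,z_s)$. On the event $y=q$, this law has total mass $1/N$ and atoms at most $N^{-2}$. By Lemma 7(c), that event contributes $\tilde O(N^{-1/2})$ to $Nd\,K_{us}$.

Condition now on a value $r\le T-2$, so that $(q,y)$ is uniform on distinct pairs. If $u$ or $s$ is background, the atoms are at most $\rho/(N(N-1))$. In that case $Nd\,\mathbb E[v_um_s\mid r]=\tilde O(\sqrt\rho)$.

Otherwise each of $z_u,z_s$ is $q$ or $y$. Replacing distinct pairs by all $N^2$ pairs changes the coefficient array by $O(N^{-3/2})$ in Euclidean norm. Up to $\tilde O(N^{-1/2})$, we obtain the following values.

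| $(z_u,z_s)$ | $(y,q)$ | $(y,y)$ | $(q,y)$ | $(q,q)$ |
|---|---|---|---|---|
| $Nd\,\mathbb E[v_um_s\mid r]$ | $\alpha\beta$ | $\chi$ | $\zeta$ | $0$ |

The number of $r\in[T-2]$ that give the first case is
$$
E_{us}=\mathbb 1\{u=s+1<T\}+\mathbb 1\{s=T,\ 1<u<T\}.
$$
Summing over $r$ and using $T\sqrt\rho\le\kappa$, we get
$$
(T-2)Nd\,K_{us}=\alpha\beta E_{us}+\zeta E_{su}+\chi\mathbb 1\{1<u=s<T\}+\tilde O(\kappa).\tag{11}
$$
With $A=\alpha\beta$, the column sums of the main term are the numbers $\phi_s$. Its entries with $s\le u=t$ are the two cases in (2).

Lemma 9(c) now gives $NdT(T-2)\,t\,G^P_{ts}\doteq J_{ts}+\tilde O(\kappa)$, because $NT(\theta+n^{-1/2})=\tilde O(\kappa)$. It also gives $NdT(T-2)\|G^P\|_\infty=\tilde O(1)$. By (4), passing from $G^P$ to $D^P$ adds an error $t\,\tilde O(\kappa/T)=\tilde O(\kappa)$. ∎

### B.3 Gradients once the readout is learned

Put $\lambda=\sqrt{N/d}\le\kappa/(T\sqrt N)$. The initial entries are $\lambda\tilde O(N^{-1/2})$. From any of the three initializations, a first step of size $\lambda\eta_R$ on $W_O^2$ therefore gives
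$$
R=\lambda\big(I+\tilde O(\kappa/T)\big).\tag{12}
$$

**Lemma 10 (Later gradients).** *Suppose that $R$ was obtained in this way, that $\|M\|_\infty=\tilde O(\lambda)$, and that the batch is fresh. W.h.p.:*

*(a) For any $P$, we have $\eta_RD^R=I+\tilde O(\kappa/T)$ and $NT\,D^M=\lambda\big(\gamma(a)I+\tilde O(\kappa/T)\big)$.*

*(b) Let $P$ be at its initial value. Suppose that either (i) $M$ is at its random initial value and $(\omega,B)=(\omega_0,\beta)$, or (ii) $M=\lambda(BI+\tilde O(\kappa))$ and $\omega=\lambda$. Then*
$$
T(T-2)\,t\,D^P_{ts}\doteq\lambda\omega\big(J_{ts}[B,0,0]+\tilde O(\kappa)\big).
$$

*Proof.* We apply Lemma 9 with $\theta=\tilde O(\lambda)$. Together with (4), it gives the claim for $D^R$.

Let $I_u=\mathbb 1\{u=r+1,\ y\ne q\}$ and $f_u=\mathbb 1\{z_u=y\}-I_u\in\{0,1\}$. By (12),
$$
v_u=\lambda(I_u+e_u),\qquad e_u=f_u+\tilde O(\kappa/T),\qquad\mathbb E\Big[\sum_uf_u\ \Big|\ q\Big]\le T\rho+\frac2N=O(\kappa/T).
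$$

(a) The terms $I_u$ contribute $(1-1/N)\gamma(a)$ to $L_{ii}/\lambda$, and at most $2\rho$ in absolute value to $L_{ij}/\lambda$ for $j\ne i$. The terms $e_u$ contribute $\tilde O(\kappa/T)$, because $|S_u|\le2$ and $\mathbb E[\sum_u|S_u|\mid q]=O(1)$ by (7). Lemma 9(b), with $w\le T$, and (4) finish this part.

(b) We claim that, for each value $r\le T-2$,
$$
\mathbb E[m_s\mid r]=\omega\big(B\,\mathbb 1\{s\in\{r,T\}\}+\tilde O(\kappa)\big),\qquad\mathbb E[e_um_s]=\omega\,\tilde O(\kappa/T).\tag{13}
$$
In case (ii), both follow from $m_s=\lambda(B\mathbb 1\{z_s=q\}+\tilde O(\kappa))$.

In case (i), the first expectation is $\operatorname{tr}M/N=\omega_0\beta$ when $s\in\{r,T\}$. For other $s$, the law of $(q,z_s)$ has atoms at most $\rho/N$, and Lemma 7(b) applies.

For the second expectation, we must remove the dependence of $R$ on $M$. By Lemma 9(a) at the first step,
$$
R=R'+\lambda\tilde O(d^{-1/2}),\qquad R'=R_{\rm init}+\lambda\Gamma\hat X\Gamma' .
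$$
The table $R'$ is independent of $M$ and satisfies (12). Replacing $R$ by $R'$ changes $K$ by $\lambda\tilde O(1/d)=\lambda\omega_0\tilde O(\kappa/T)$, so we may define $e_u$ from $R'$.

Then $\mathbb E[e_um_s]=\langle C,M\rangle$ with $C_{ij}=\mathbb E[e_u\mathbb 1\{q=i,z_s=j\}]$ independent of $M$. The rows of $C$ have $\ell_1$ norm $\tilde O(\kappa/(TN))$, so $\|C\|_F=\tilde O(\kappa/(T\sqrt N))$. Lemma 7(b) proves (13).

From (13) we get $(T-2)K_{us}=\lambda\omega(BE_{us}+\tilde O(\kappa))$. In both cases $\|M\|_\infty=\tilde O(\sqrt N\omega)$, so the error in Lemma 9(c) is $\lambda\omega\tilde O(\kappa/T)$. We conclude as after (11). ∎

## C Proofs of the Theorems

### C.1 From tables to the mechanism

**Lemma 11.** *Suppose that*
$$
P_{ts}\doteq\nu_P\frac Tt\big(J_{ts}[A,\chi,\zeta]+\tilde O(\kappa)\big),
$$
*with $\nu_P\ge\nu$, $\min(A,A-\chi)\ge\tau$ and $|A|,|\chi|,|\zeta|\le100/\sqrt\delta$. Then $a_{t,t-1}\ge1-\varepsilon$ for $2\le t<T$.*

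*Suppose also that $R=\nu_R(I+\tilde O(\kappa))$ and $M=\nu_M(I+\tilde O(\kappa))$, with $\nu_R,\nu_M\ge\tau\nu$. Then the second condition for an $\varepsilon$-induction head holds for all but at most one $r$. If $\nu_P=\nu$, it holds for all $r$.*

*Proof.* Note that $\tau\nu\ge10\log(N/\varepsilon)$. Over $s<T$, the numbers $\phi_s/T$ vary by at most $400/(T\sqrt\delta)\le\tau/2$. In each row $2\le t<T$, the entry $P_{t,t-1}$ thus leads by at least $\tau\nu/3$. This proves the first claim.

In the last row, $J_{T1}-J_{TT}=A(T-3)/T\ge\tau/2$, so $a_{TT}\le\varepsilon$. We have $a_{Tr}\le1/2$ for all but at most one $r$. If $\nu_P=\nu$, the scores $P_{Ts}$ with $2\le s\le T-2$ differ by $\nu\tilde O(\kappa)\le1/2$. In that case $a_{Tr}\le2/(T-3)\le1/2$ for every $r$ in this range.

Take a sequence as in the definition, with $a_{Tr}\le1/2$. The second-layer score of position $t$ is $\nu_M(F_t+\tilde O(\kappa))$, where $F_t=a_{tr}+a_{tT}$. We have $F_{r+1}\ge0.9$ and $F_T\le0.6$, while $F_t\le0.1$ at the other positions. Hence $b_{r+1}\ge1-Te^{-\nu_M/4}\ge1-\varepsilon$.

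The logit of a token $k$ is $\nu_R(\sum_{t:z_t=k}b_t+\tilde O(\kappa))$. Therefore $\hat p(z_{r+1})\ge1-Ne^{-\nu_R/2}\ge1-\varepsilon$. ∎

### C.2 Proof of Theorem 3

We work on the event (6) and on the w.h.p. events above.

**One step.** Part (a) follows from Lemmas 2 and 11 with $A=\alpha\beta$. The initial tables are absorbed in the error terms, and $1/\alpha=\tilde O(1)$. A common step size only enlarges $\nu_R$, $\nu_M$ and $\nu_P$.

**Necessity.** Suppose first that $\alpha\beta\le\max(0,\chi)$. By (6), either $\alpha\beta\le-\tau$ or $\alpha\beta-\chi\le-\tau$. Since $\phi_2=\phi_3=\phi_4$, Lemma 2 shows that $D^P_{43}$ is smaller than $D^P_{42}$ or $D^P_{44}$. The initial scores are $\tilde O(d^{-1/2})$, so $a_{43}\le2/3$ after a step of any nonnegative size.

Suppose next that $\alpha<0$. After the step, $M=M_{\rm init}-\mu(I+\tilde O(\kappa))$ for some $\mu\ge0$. An $\varepsilon$-induction head would have $a_{32}\ge0.9$. On a sequence with $r=2$, position 3 would then have score at most $\|M_{\rm init}\|_\infty-0.8\mu$. Position 1 has score at least $-\|M_{\rm init}\|_\infty-0.1\mu$. Thus $b_3\le2/3$, a contradiction. This proves (b).

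**Two steps.** Put $\eta_M'=NT^2/\lambda$ and $\eta_P'(\omega)=T^2(T-2)/(\lambda\omega)$. The three schedules are as follows.

| Condition | First step | Second step |
|---|---|---|
| $\beta>0$ | $(\lambda\eta_R,\,0,\,0)$ | $\nu(\eta_R,\,\eta_M',\,\eta_P'(\omega_0))$ |
| $\alpha>0$ | $(\lambda\eta_R,\,\lambda\eta_M,\,0)$ | $\nu(\eta_R,\,\eta_M',\,\eta_P'(\lambda))$ |
| $\alpha\beta>\max(0,\chi)$ | $(\lambda\eta_R,\,0,\,\nu\eta_P)$ | $\nu(\eta_R,\,\eta_M',\,0)$ |

After the first step, $a$ is nearly uniform in the first two schedules. In the third, $a_{t,t-1}\ge0.9$ for $2\le t<T$, by Lemmas 2 and 11. In each case (3) gives $T\gamma(a)\ge1$. By Lemma 10(a), the final tables satisfy
$$
R=\nu\big(I+\tilde O(\kappa)\big),\qquad M=\nu T\gamma(a)\big(I+\tilde O(\kappa)\big).
$$
The final $P$ satisfies the hypothesis of Lemma 11 with $\nu_P=\nu$. In the first schedule this is Lemma 10(b)(i). In the second it is Lemma 10(b)(ii), since Lemma 2 gives $M=\lambda(\alpha I+\tilde O(\kappa))$ after the first step. In the third it is Lemma 2. Lemma 11 now proves (c).

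**Three steps.** Use $(\lambda\eta_R,0,0)$ and then $(0,NT/\gamma_0,0)$. By Lemma 10(a), this gives $M=\lambda(I+\tilde O(\kappa))$ from any of the three initializations. Finish with the last step of the second schedule, now with $B=1$. This proves (d).

**Probabilities.** On (6), the signs of $\alpha$, $\beta$ and $\alpha\beta-\chi$ agree with those of their Gaussian counterparts in Lemma 8. For the Gaussians, the condition in (a) has probability $p_*$ in the standard case and $1/4$ in the centered case.

The first two schedules together cover probability $3/4$. The third adds the event that $\alpha,\beta<0$ and $\alpha\beta>\chi$. By symmetry, this event has probability $p_*$ or $1/4$, respectively. The zeros in the table were proved after Lemma 1. ∎

### C.3 Proof of Theorem 4

**The first gradient.** Index first-layer heads by $\ell$ and second-layer heads by $h$. There are tables $R^h$, $M^{h\ell}$ and $P^\ell$. The score of position $t$ in head $h$ is $\sum_{\ell,s}a^\ell_{ts}M^{h\ell}_{qz_s}$, and the logit of $k$ is $\sum_{h,t}b^h_tR^h_{kz_t}$.

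Lemma 1 holds for $R^h$ and $M^{h\ell}$ with these indices attached. The gradient of $P^\ell$ is the sum over $h$ of the expression given there. Factors of $H$ are absorbed by $\tilde O$, so (8) still holds, and Appendices B.1 and B.2 apply to each term. The Gram matrix that mixes different $\ell$ is covered by (4).

Let $\alpha_h,\beta_{h\ell},\zeta_{h\ell}$ be the overlaps. Put $A_\ell=\sum_h\alpha_h\beta_{h\ell}$ and $\zeta_\ell=\sum_h\zeta_{h\ell}$. After the step,
$$
R^h=\nu I+\tilde O(\kappa),\qquad M^{h\ell}=\nu\alpha_hI+\tilde O(\kappa),\qquad P^\ell_{ts}\doteq\nu\frac Tt\big(J_{ts}[A_\ell,0,\zeta_\ell]+\tilde O(\kappa)\big).\tag{14}
$$

**Counting heads.** The $\alpha_h$ are independent centered Gaussians with variance $1+\tilde O(\kappa)$. Let $\sigma^2=\sum_h\alpha_h^2$. With probability $1-e^{-\Omega(H)}$, we have $H/2\le\sigma^2\le2H$, at least $0.49H$ heads have $\alpha_h\ge0.01$, and at least $0.49H$ have $\alpha_h\le0$.

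Condition on the initial tables $R^h$. By Lemma 7(a), $A_\ell$ and $\zeta_\ell$ are within $\tilde O(\kappa)$ of linear forms in the Gaussian blocks $(\Xi^{M,h\ell})_h$. These blocks are independent across $\ell$. The coefficient arrays of the two forms are
$$
\big(\alpha_h\Pi/\sqrt N\big)_h\qquad\text{and}\qquad\big(\sqrt d\,\Pi(R^h)^\top\Pi/N\big)_h .
$$
Their squared norms are $(1-1/N)\sigma^2$ and, by (5), $H+\tilde O(\kappa)$. Their inner product is $\sigma^2/N$. After orthonormalizing them, we may replace $(A_\ell,\zeta_\ell)$ in (14) by $(\sigma\xi_\ell,\sqrt H\xi'_\ell)$, where all $\xi_\ell,\xi'_\ell$ are independent standard Gaussians.

Call head $\ell$ *good* if $\xi_\ell\ge0.01$ and $|\xi'_\ell|\le4$. This has probability greater than $0.495$. Call it *harmless* if $\xi_\ell<0$ and $\xi'_\ell\ge\sqrt2|\xi_\ell|$. This has probability $\arctan(1/\sqrt2)/(2\pi)>0.097$. By Hoeffding's inequality, with probability $1-e^{-\Omega(H)}$, at least $0.49H$ heads are good and at least $0.09H$ others are harmless.

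**The first layer.** Fix a sequence as in the theorem. In rows $t\ge r\ge\delta T$, the total error in the scores (14) is $\tilde O(\kappa)\le1/4$. We make three observations from (2).

- In a good head, $J_{r+1,r}$ leads its row by at least $A_\ell-(A_\ell+2|\zeta_\ell|)/T\ge0.003$, and $J_{T1}-J_{TT}\ge0.003$. Hence $a^\ell_{r+1,r}\ge1-\varepsilon/100$ and $a^\ell_{TT}\le\varepsilon/100$.
- In a harmless head, $\zeta_\ell\ge-A_\ell\ge0$. For $2\le s\le T-2$ we then have $J_{Ts}-J_{TT}=\big((T-2)\zeta_\ell+(T-3)A_\ell\big)/T\ge0$. Hence $a^\ell_{TT}\le2/(T-3)$.
- In every head, and for every $t\ge r$ with $t\ne r+1$, the value $J_{ts}$ is constant over $s\in[2,\min(t,T-2)]\setminus\{t-1\}$. This set contains $r$ and has at least $t-3$ elements. Hence $a^\ell_{tr}\le2/(r-3)$.

Put $F_t=\sum_\ell(a^\ell_{tr}+a^\ell_{tT})\ge0$. At most $0.42H$ heads are neither good nor harmless, and $r\ge C_0$. Therefore
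$$
F_{r+1}\ge0.48H,\qquad F_t\le0.43H\ \ (t\ne r+1),\qquad F_t=0\ \ (t<r).
$$

**The second layer.** Head $h$ gives position $t$ the score $\nu\alpha_hF_t+\tilde O(\kappa)$. If $\alpha_h\ge0.01$, then $b^h_{r+1}\ge1-\varepsilon/100$.

If $\alpha_h\le0$, each of the $r-1$ positions before the trigger has a score within $1/2$ of the maximum. Thus $b^h_t\le2/(r-1)$ for all $t$. No token occurs more than $r/10$ times, so such a head puts total weight at most $0.21$ on any token.

At most $0.02H$ heads belong to neither group. Summed over heads, the token $z_{r+1}$ receives weight at least $0.48H$, and every other token receives at most $0.23H$. The correct logit leads by at least $\nu/5$, so $\hat p(z_{r+1})\ge1-\varepsilon$. Since $H\ge C_0\log(1/\delta)$, the total failure probability is at most $\delta$. ∎

### C.4 Proof of Theorem 5

In this proof, $\kappa$ denotes the maximum in the statement of the theorem. Lemmas 6 and 7 and equations (5), (9) and (11) do not involve $n$, so they remain valid.

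We use the following theorem of Bentkus [3]. Let $X_1,\dots,X_n\in\mathbb R^k$ be i.i.d. with mean zero and identity covariance. Then the probabilities of any convex set under $n^{-1/2}\sum_iX_i$ and under $\mathcal N(0,I_k)$ differ by at most $Ck^{1/4}\,\mathbb E\|X_1\|^3/\sqrt n$, where $C$ is an absolute constant.

Take $t=T-1$ and $k=\lceil10/\delta\rceil$. For one sequence, define $U_s=d\,(v_t-\bar v)m_s$ for $t-k\le s\le t-1$. Let $\hat U$ be the batch average. We have $U_s=\tilde O(1)$, and (11) gives $\sqrt n\,\mathbb EU_s=\tilde O(\sqrt n/(NT))=\tilde O(\kappa)$.

**Covariance.** With probability $1-\tilde O(1/T)$, the positions $t-k,\dots,t$ are all background. By (5), each row of $\sqrt dR^c$ and of $\sqrt dM$ has mean $\tilde O(\kappa)$ and mean square $1+\tilde O(\kappa)$. This remains true after one entry is deleted.

Given $(q,y,r)$, the background tokens are independent and uniform on $[N]\setminus\{q\}$. Hence $d\,\mathbb E\bar v^2=\tilde O(\kappa^2+1/T)$, and $v_t,m_{t-k},\dots,m_{t-1}$ are conditionally independent. It follows that $\operatorname{Cov}(U)=I+\tilde O(\kappa)$.

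**Comparison with the update.** The error in (9), multiplied by $\sqrt n\,d$, is $\tilde O(\sqrt{n/d})=\tilde O(\kappa)$. By (9), (11) and Hoeffding's inequality, $\sqrt n\,dT\|G^P\|_\infty=\tilde O(1)$ w.h.p. Applying (4), we obtain
$$
\sqrt n\,dTt\,D^P_{ts}\doteq\sqrt n\,\hat U_s+\tilde O(\kappa).
$$
If $D^P_{t,t-1}$ is a largest entry of its row, the last coordinate of $\sqrt n\,\hat U$ must be at least every other coordinate minus $\tilde O(\kappa)$. This condition defines a convex set. Under a Gaussian with mean $\tilde O(\kappa)$ and covariance $I+\tilde O(\kappa)$, that set has probability at most $1/k+\tilde O(\kappa)$. Bentkus's theorem, applied after standardizing $U$, adds $\tilde O(n^{-1/2})$.

Thus, with probability at least $1-\delta$, some $s<t-1$ has $D^P_{ts}>D^P_{t,t-1}$. Then $a_{t,t-1}\le2/3$ after a step of any nonnegative size, and the model is not an $\varepsilon$-induction head. ∎
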